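# Screening a continuum of types at bounded cost in the Holmström–Milgrom model

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent with constant absolute risk aversion $\rho$ controls the drift of a Brownian output with volatility $\sigma$. Her productivity is private information and lies in a compact interval, and her reservation utility is continuous and nondecreasing in her productivity. Effort is nonnegative and bounded, its cost is strongly convex with convex marginal cost, and pay is an unrestricted function of the output path. We show that private information costs the principal at most an explicit constant, independent of the horizon $T$, the type distribution and the reservation utilities. For a fixed bounded positive type density and fixed reservation utilities, we determine this cost up to $o(1)$ as $\sigma\to0$ and $\sigma^4T\to\infty$. It equals $1/\rho$ times an entropy of the type, measured at a resolution proportional to $(\rho\sigma^2)^2$.

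## 1 Introduction

This note asks how much a principal loses, over a long employment relationship, by not knowing the agent's productivity. The usual trade-off suggests a loss in every period: either incentives are weakened, or more productive agents collect an information rent. With linear contracts and a common outside option, the total loss is indeed proportional to the length of the relationship. We show that with path-dependent contracts it is bounded, even for a continuum of types.

The setting goes back to Holmström and Milgrom (1987), who show that pay linear in terminal output is optimal under pure moral hazard. Sung (2005) obtains linear menus under adverse selection when only terminal output is observed. Packham (2018) studies two types with path-dependent sharing rules and type-dependent reservation utilities, which arise when principals compete for agents (Jullien, 2000; Bénabou and Tirole, 2016). History-dependent screening is analysed by Cvitanić and Zhang (2007) and, in discrete time, by Garrett and Pavan (2015). For two types, Cvitanić et al. (2013) and Alonso Alvarez et al. (2026) reduce it to a control problem in the types' continuation values. To our knowledge, this literature contains neither a bound on the loss that is uniform in the horizon nor an evaluation of the long-run loss for a continuum of types.

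We take Packham's model with productivities in an interval $[\theta_L,\theta_H]$, effort in a bounded interval $[0,\bar\mu]$, and a cost function whose second derivative is nondecreasing and at least $\kappa>0$. Theorem 1 shows that the cost $C$ of private information satisfies
$$
C\le \frac1\rho\left[\log 8+2\log\Big(1+\frac{2\theta_H^2}{\kappa\rho\sigma^2}\Big)\right]
$$
for every horizon, every type distribution and all continuous nondecreasing reservation utilities. Moreover, $C$ tends to zero as reservation utilities become uniformly steep. Theorem 2 evaluates $C$ up to $o(1)$ as $\sigma\to0$ and $\sigma^4T\to\infty$, for a fixed bounded positive density and fixed reservation utilities. In particular, the factor $2$ in front of the logarithm cannot be lowered.

The construction uses the fact that a risk-averse agent facing a bonus rate $\beta$ values pay as if the drift of output were lower by $\rho\sigma^2\beta$. The principal sets a target between the true and the risk-adjusted drift, and suspends the bonus when output falls too far behind the target. Under the true probabilities, which determine her profit, the expected time in suspension is finite. Under the risk-adjusted probabilities, which determine the rents of nearby types, some suspension lasts forever.

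Several ingredients are borrowed. Review and penalty phases go back to Radner (1985), and rare large penalties to Mirrlees (1999). Matthews (1983) and Maskin and Riley (1984) use risk to relax the incentive constraints of risk-averse agents. The long-run divergence of true and risk-adjusted probabilities is familiar from asset pricing (Martin, 2012). Our arguments rely on full commitment, unlimited liability and the agent's inability to destroy output. They concern the value of the principal's problem, and we do not claim that this value is attained.

## 2 The model

A risk-neutral principal employs an agent with utility $U(x)=1-e^{-\rho x}$ during $[0,T]$. The agent privately knows her type $\theta\in\Theta=[\theta_L,\theta_H]$, where $0<\theta_L<\theta_H$. The type has distribution $G$.

We use the weak formulation. Output $Z$ is the coordinate process on $C[0,T]$, the process $Z/\sigma$ is a Brownian motion under $P^0$, and $(\mathcal F_t)$ is its completed filtration. An effort is a progressively measurable process $\mu$ with values in $[0,\bar\mu]$. Exerted by type $\theta$, it induces an equivalent measure $P^{\theta,\mu}$ under which
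$$
dZ_t=\theta\mu_t\,dt+\sigma\,dW_t,
$$
with $W$ a Brownian motion. A contract is a real $\mathcal F_T$-measurable random variable $S$. The agent receives $S-\int_0^Tc(\mu_t)\,dt$ and the principal receives $Z_T-S$.

Throughout, $c\in C^2[0,\bar\mu]$ satisfies
$$
c(0)=c'(0)=0,\qquad c''\text{ nondecreasing},\qquad \kappa:=c''(0)>0,\qquad c'(\bar\mu)>\theta_H .
$$
The last condition makes first-best effort interior. The outside option of type $\theta$ has certainty equivalent $w(\theta)$, where $w$ is continuous and nondecreasing.

Write $r=\rho\sigma^2$ and $h(x)=\max_{0\le\mu\le\bar\mu}\{x\mu-c(\mu)\}$. The maximiser is $h'(x)$. It equals $0$ for $x\le0$, equals $\bar\mu$ for $x\ge c'(\bar\mu)$, and inverts $c'$ in between. Hence, for $x,y\ge0$,
$$
h'(x)\le \frac x\kappa,\qquad h(x+y)\le h(x)+h'(x)y+\frac{y^2}{2c''(h'(x))}. \tag{1}
$$

A bonus rate, or *slope*, $\beta\in\mathbb R$ elicits the effort $\mu=h'(\theta\beta)$ and generates surplus at rate $\theta\mu-c(\mu)-r\beta^2/2$. This rate increases up to the second-best slope $\beta_\theta\in(0,1)$ and decreases afterwards, where
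$$
\beta_\theta\Big(1+\frac{r\,c''(\mu_\theta)}{\theta^2}\Big)=1,\qquad \mu_\theta=h'(\theta\beta_\theta). \tag{2}
$$
Denote the maximal rate by $\pi(\theta)>0$, and the shortfall from it by
$$
\ell_\theta(\beta)=\pi(\theta)-\theta h'(\theta\beta)+c(h'(\theta\beta))+\frac r2\beta^2\ \ge 0 .
$$
The functions $\beta_\theta$, $\mu_\theta$ and $\pi(\theta)$ are continuous in $\theta$.

## 3 The principal's problem

The maximal expected utility of type $\theta$ under the contract $S$ is $1-J_\theta(S)$, where
$$
J_\theta(S)=\inf_\mu\, \mathbb E^{\theta,\mu}\Big[e^{-\rho\left(S-\int_0^Tc(\mu_t)dt\right)}\Big].
$$
We call $J_\theta(S)$ her *disutility*. It is nonincreasing in $\theta$, because a higher type can generate the same drift with less effort.

**Problem 1.** *Choose contracts $S^\theta$ and efforts $\mu^\theta$, $\theta\in\Theta$, to maximise*
$$
\int\Pi\,dG,\qquad \Pi(\theta)=\mathbb E^{\theta,\mu^\theta}[Z_T-S^\theta],
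$$
*where each $S^\theta$ is $P^{\theta,\mu^\theta}$-integrable and $\Pi$ is Borel, subject to, for all $\theta,\theta'\in\Theta$,*

1. *$\mu^\theta$ attains $J_\theta(S^\theta)$;*
2. $J_{\theta'}(S^{\theta'})\le J_{\theta'}(S^\theta)$; *(ICC)*
3. $J_\theta(S^\theta)\le e^{-\rho w(\theta)}$. *(PC)*

The first constraint reflects moral hazard. The incentive compatibility constraint (ICC) covers all combinations of a false report and a subsequent choice of effort. The participation constraint (PC) requires that every type be employed.

If the type were known, the principal would earn $T\pi(\theta)-w(\theta)$, by Proposition 1 below. The *cost of private information* is therefore
$$
C=\int\big(T\pi-w\big)\,dG-\sup\int\Pi\,dG\ \ge0,
$$
where the supremum is over the menus feasible in Problem 1.

## 4 The agent's choice of drift

The following representation is due to Holmström and Milgrom (1987) and Schättler and Sung (1993). We include a proof because we need to allow corner efforts, and because identity (5) is used throughout. We write $\mathcal E(\cdot)$ for the stochastic exponential at time $T$.

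**Proposition 1.** *Let $\mu$ attain $J_\theta(S)=e^{-\rho u}<\infty$, and let $S$ be integrable under $P=P^{\theta,\mu}$, with expectation $\mathbb E$. Then there is a process $\beta$ with $\mathbb E\int_0^T\beta_t^2dt<\infty$ such that*
$$
\mu_t=h'(\theta\beta_t),\qquad S=u+\int_0^T\beta_t\,dZ_t-\int_0^T\Big(h(\theta\beta_t)-\frac r2\beta_t^2\Big)dt. \tag{3}
$$
*Conversely, if $\beta$ is bounded and progressively measurable and $\mu,S$ are defined by (3), then $\mu$ attains $J_\theta(S)=e^{-\rho u}$. In both cases*
$$
\mathbb E[Z_T-S]=T\pi(\theta)-u-\Lambda,\qquad \Lambda:=\mathbb E\int_0^T\ell_\theta(\beta_t)\,dt, \tag{4}
$$
*and for every type $\theta'$ and effort $\mu'$,*
$$
\mathbb E^{\theta',\mu'}\Big[e^{-\rho\left(S-\int_0^Tc(\mu'_t)dt\right)}\Big]=e^{-\rho u}\,\mathbb E\Big[L\,e^{-\rho\int_0^Tm_t\,dt}\Big], \tag{5}
$$
*where*
$$
L=\mathcal E\Big(\int\frac{\theta'\mu'-\theta\mu-r\beta}{\sigma}\,dW\Big),\qquad m=\beta(\theta'\mu'-\theta\mu)-c(\mu')+c(\mu).
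$$

*Proof.* The martingale $Y_t=\mathbb E[e^{-\rho(S-\int_0^Tc(\mu_s)ds)}\mid\mathcal F_t]$ is strictly positive. The predictable representation property is preserved under Girsanov changes of measure, so
$$
e^{-\rho\left(S-\int_0^Tc(\mu_t)dt\right)}=e^{-\rho u}\,\mathcal E\Big(-\rho\sigma\int\beta\,dW\Big) \tag{6}
$$
for some $\beta$ with $\int_0^T\beta_t^2dt<\infty$ almost surely. Multiplying (6) by $dP^{\theta',\mu'}/dP=\mathcal E(\sigma^{-1}\int(\theta'\mu'-\theta\mu)\,dW)$ and by $e^{\rho\int_0^T(c(\mu'_t)-c(\mu_t))dt}$ gives (5).

Take $\theta'=\theta$ and $\mu'=h'(\theta\beta)$ in (5). Then $m\ge0$, with equality only where $\mu=\mu'$. Since $L>0$ and $\mathbb E L\le1$, optimality of $\mu$ forces $\mu=\mu'$ almost everywhere. Taking logarithms in (6) now gives (3).

Let $\tau_j\le T$ stop the process $\int_0^t\beta_s^2ds$ at level $j$. By Jensen's inequality,
$$
\frac{\rho r}2\,\mathbb E\int_0^{\tau_j}\beta_t^2dt=\mathbb E\Big[\log\frac{Y_0}{Y_{\tau_j}}\Big]\le \mathbb E\Big[\log\frac{Y_0}{Y_T}\Big]<\infty .
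$$
Thus $\beta$ is square integrable, and (4) follows by taking expectations in (3).

Conversely, (3) implies (6), and hence (5). If $\beta$ is bounded, then $\mathbb EL=1$. For $\theta'=\theta$ we have $m\le0$ for every $\mu'$, so $\mu$ is optimal. ∎

We call $\Lambda$ the *efficiency loss* of the contract. For bounded $\beta$, the variable $L$ is the density of a probability measure $Q'$ under which $Z$ has the risk-adjusted drift $\theta'\mu'-r\beta$. If also $u=0$, then (5) and $e^{-x}\ge1-x$ give
$$
J_{\theta'}(S)\ge1-\rho\,\sup_{\mu'}\mathbb E^{Q'}\int_0^Tm_t\,dt. \tag{7}
$$

With a continuum of types, we need to control small misreports in both directions up to second order.

**Proposition 2.** *Let $S$ be given by (3) with $u=0$ and $|\beta|\le\bar\beta$. Let $Q$ be the measure under which $Z$ has drift $\theta\mu-r\beta$, and put $k=\rho\,\mathbb E^Q\int_0^T\beta_t\mu_t\,dt\ge0$. Then*
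$$
J_{\theta+\delta}(S)\ge1-k\delta-K\delta^2\qquad\text{whenever }\theta+\delta\in\Theta,
$$
*where $K$ depends only on $\bar\beta,T,\rho,\sigma,c$ and $\Theta$.*

*Proof.* Let $\theta'=\theta+\delta$, fix $\mu'$, and put $x=(\mathbb E^{Q'}\int_0^T(\mu'_t-\mu_t)^2dt)^{1/2}$. Since $\mu_t$ maximises the $\kappa$-strongly concave function $a\mapsto\theta\beta_ta-c(a)$,
$$
m\le\delta\beta\mu'-\frac\kappa2(\mu'-\mu)^2 .
$$
The relative entropy of $Q'$ with respect to $Q$ is
$$
\frac1{2\sigma^2}\mathbb E^{Q'}\int_0^T(\theta'\mu'_t-\theta\mu_t)^2dt\le K_1(x+|\delta|)^2 .
$$
The Cauchy–Schwarz and Pinsker inequalities therefore give
$$
\Big|\mathbb E^{Q'}\int_0^T\beta_t\mu'_t\,dt-\mathbb E^{Q}\int_0^T\beta_t\mu_t\,dt\Big|\le K_2(x+|\delta|).
$$
Hence
$$
\mathbb E^{Q'}\int_0^Tm_t\,dt\le \frac{k\delta}\rho+K_2|\delta|(x+|\delta|)-\frac\kappa2x^2\le \frac{k\delta}\rho+K_3\delta^2,
$$
and the claim follows from (7). ∎

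## 5 Review contracts

Fix $\xi\in(0,1)$ and $n>0$. For a type $\theta$, put
$$
b=\frac{n}{2\xi\rho\beta_\theta},\qquad N=\sqrt{2\pi(\theta)/r}.
$$
The *review contract* $R^\theta$ is given by (3) with $u=0$ and a slope governed by a performance index $X$. The index starts at $X_0=2$ in a work phase, and two kinds of phases alternate.

- In a *work phase*, the slope is $\beta_\theta$ and
$$dX_t=\frac1b\big(dZ_t-(\theta\mu_\theta-\xi r\beta_\theta)\,dt\big).$$
The phase ends when $X$ falls to $1$.
- In a *suspension*, the slope is $-N$ and
$$dX_t=\rho NX_t\,(rN\,dt-dZ_t),$$
that is, $d\log X_t=\rho\pi(\theta)\,dt-\rho N\,dZ_t$. The phase ends when $X$ returns to $2$.

The index is positive, and is defined path by path, jointly measurably in $(\theta,Z)$. By uniform continuity of $Z$, finitely many phases occur in $[0,T]$. The slopes are bounded uniformly in $\theta$.

**Proposition 3.** *For every horizon, the efficiency loss of $R^\theta$ satisfies*
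$$
\rho\Lambda\le\frac{2\log2}{e^n-1}.
$$
*If $\delta>0$, $\theta'=\theta+\delta\in\Theta$, and $\lambda>0$ satisfies*
$$
\mu_\theta(1+\lambda\delta)+\frac{\beta_\theta\,\delta\,(1+\lambda\theta')^2}{2c''(\mu_\theta)}\le(1-\xi)\,r\lambda\beta_\theta, \tag{8}
$$
*then, for every horizon, $J_{\theta'}(R^\theta)\ge1-n\lambda\delta/\xi$.*

*Proof.* Extend the phases to $[0,\infty)$, which can only increase $\Lambda$, and let type $\theta$ exert the effort in (3).

In a work phase there is no loss, and $bX$ is a Brownian motion with drift $\xi r\beta_\theta$ and volatility $\sigma$. The phase therefore ends with probability $\exp(-2\xi r\beta_\theta b/\sigma^2)=e^{-n}$.

In a suspension, effort is zero and $\log X$ has drift $\rho\pi(\theta)$. The expected duration is thus $\log2/(\rho\pi(\theta))$, and the loss rate is $\ell_\theta(-N)=2\pi(\theta)$. By the strong Markov property, the expected number of suspensions is $1/(e^n-1)$. This proves the first claim.

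For the second claim, fix an effort $\mu'$ of type $\theta'$ and put $\zeta=\lambda\beta_\theta\delta$. We show that
$$
\zeta bX_t+\int_0^tm_s\,ds
$$
has nonpositive drift under $Q'$. In a work phase, $Z$ has drift $\theta'\mu'-r\beta_\theta$, so the drift in question is
$$
\begin{aligned}
&(\beta_\theta+\zeta)(\theta'\mu'-\theta\mu_\theta)-c(\mu')+c(\mu_\theta)-(1-\xi)r\beta_\theta\zeta\\
&\qquad\le h\big(\theta'(\beta_\theta+\zeta)\big)-h(\theta\beta_\theta)-\zeta\theta\mu_\theta-(1-\xi)r\beta_\theta\zeta .
\end{aligned}
$$
Apply (1) with $x=\theta\beta_\theta$ and $y=\beta_\theta\delta(1+\lambda\theta')$. The last expression is then at most $\beta_\theta\delta$ times the left side of (8) minus its right side, and so is nonpositive.

In a suspension, $Z$ has drift $\theta'\mu'+rN$. Hence $X$ has drift $-\rho NX\theta'\mu'\le0$, and $m=-N\theta'\mu'-c(\mu')\le0$.

The volatility of $X$ is bounded, so the process is a $Q'$-supermartingale. As $X_T>0$,
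$$
\rho\,\mathbb E^{Q'}\int_0^Tm_t\,dt\le2\rho\zeta b=\frac{n\lambda\delta}{\xi},
$$
and (7) completes the proof. ∎

The review contract limits the rents of slightly higher types. To obtain a menu, we add two rare outcomes: a fine, which deters much higher types, and a very steep linear contract, which deters lower types. In the next statement, $v(\theta)$ is the disutility that type $\theta$ will receive.

**Proposition 4.** *Let $\varepsilon,q:\Theta\to(0,\infty)$ be continuous, and let $v\in C^2(\Theta)$ satisfy $q\le v\le e^{-\rho w}$. Suppose that, for all $\theta\in\Theta$ and $0\le\delta\le\theta_H-\theta$,*
$$
J_{\theta+\delta}(R^\theta)\ge1-\frac{\delta}{\varepsilon(\theta)}\quad\text{for every horizon}, \tag{9}
$$
$$
v(\theta)-v(\theta+\delta)\ge q(\theta)\min\Big\{1,\frac\delta{\varepsilon(\theta)}\Big\}. \tag{10}
$$
*Then*
$$
\rho C\le\int(-\log q-\rho w)\,dG+\frac{2\log 2}{e^n-1}.
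$$

Condition (9) holds trivially for $\delta\ge\varepsilon(\theta)$.

*Proof.* Fix $\eta\in(0,1)$ and $\tau\in(0,T/2)$. Put $\tilde q=(1-\eta)q$, and let $R^\theta$ have horizon $T-\tau$. Functions without an argument are evaluated at $\theta$. All constants below are uniform in $\theta$.

*Step 1: weights of the three outcomes.* By Proposition 2,
$$
J_{\theta+\delta}(R^\theta)\ge1-k\delta-K\delta^2,
$$
with $k\ge0$ Borel in $\theta$. This remains true when $k$ is replaced by $\min\{k,1/\varepsilon\}$: for $\delta>0$ use (9), while for $\delta<0$ the inequality only becomes weaker. So assume $k\le1/\varepsilon$.

By (10) and continuity, $-v'\ge q/\varepsilon$ on $\Theta$. Thus $\psi:=-v'-\tilde qk$ is bounded above and satisfies $\psi\ge\eta q/\varepsilon$. For a large constant $M$, set
$$
B=\frac\psi M,\qquad A=v-\tilde q-B\ \ge\frac{\eta q}2 .
$$
We claim that, for $M$ large enough,
$$
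A+Be^{-M\delta}+\tilde q\,J_{\theta+\delta}(R^\theta)\ge v(\theta+\delta)\qquad\text{whenever }\theta+\delta\in\Theta. \tag{11}
$$
Equality holds at $\delta=0$. In general, the left side minus the right side is
$$
\Delta=B(e^{-M\delta}-1)+\tilde q\,\big(J_{\theta+\delta}(R^\theta)-1\big)+v(\theta)-v(\theta+\delta).
$$
Expand $v$ to second order and use $e^{-y}-1+y\ge y^2/(2+y^+)$, which holds for all real $y$. For a constant $K'>0$ independent of $M$, we obtain
$$
\Delta\ge\frac\psi M\big(e^{-M\delta}-1+M\delta\big)-K'\delta^2\ge\delta^2\Big(\frac{\psi}{2/M+\delta^+}-K'\Big).
$$
With $\delta_0=\inf\psi/(2K')$ and $M\ge2/\delta_0$, this is nonnegative for all $\delta\le\delta_0$. For $\delta>\delta_0$, conditions (9) and (10) give
$$
\Delta\ge-B+\eta q\min\{1,\delta_0/\varepsilon\},
$$
which is nonnegative for large $M$. This proves (11).

Let $\bar R^\theta$ be the contract (3) with horizon $T-2\tau$, $u=0$ and constant slope $M/(\rho\bar\mu(T-2\tau))$. Increase $M$ until this slope elicits effort $\bar\mu$ from every type. Then $J_{\theta+\delta}(\bar R^\theta)=e^{-M\delta}$.

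*Step 2: the menu.* For small $p>0$, choose $z$ with $P^0(Z_\tau>z)=p$. Define
$$
S^\theta=\begin{cases}
R^\theta+\dfrac1\rho\log\dfrac{1-p}{\tilde q}, & Z_\tau\le z,\\[2mm]
\bar R^\theta+\dfrac1\rho\log\dfrac{p(1-p)}{B}, & Z_\tau>z,\quad Z_{2\tau}-Z_\tau\le z,\\[2mm]
\dfrac1\rho\log\dfrac{p^2}{A}, & Z_\tau>z,\quad Z_{2\tau}-Z_\tau>z.
\end{cases}
$$
Here $R^\theta$ is applied to the increments of $Z$ after time $\tau$, and $\bar R^\theta$ to those after time $2\tau$.

Consider one of the two threshold tests. Suppose that the agent's continuation disutility is $j_1$ if the increment exceeds $z$, and $j_0$ otherwise. Effort is nonnegative, so the increment exceeds $z$ with probability at least $p$, whatever she does. Effort costs are nonnegative as well. Her disutility at the start of the test is therefore at least
$$
\min\{j_1,\ pj_1+(1-p)j_0\}.
$$
If $j_1\ge j_0$, zero effort during the test attains this bound.

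For type $\theta+\delta$, the disutility at the start of the second test is thus at least
$$
\min\Big\{\frac A{p^2},\ \frac{A+Be^{-M\delta}}p\Big\}\ \ge\ \frac Ap .
$$
Applying the same reasoning to the first test gives
$$
J_{\theta+\delta}(S^\theta)\ge\min\Big\{\frac Ap,\ A+Be^{-M\delta}+\tilde q\,J_{\theta+\delta}(R^\theta)\Big\}.
$$
For small $p$ we have $A/p\ge\max v$, and so $J_{\theta+\delta}(S^\theta)\ge v(\theta+\delta)$ by (11).

For $\delta=0$ and small $p$, both tests have $j_1\ge j_0$. It is then optimal for type $\theta$ to exert no effort during the tests and to follow (3) afterwards, and
$$
J_\theta(S^\theta)=A+B+\tilde q=v(\theta).
$$
The menu is therefore feasible in Problem 1.

*Step 3: profit.* By (4), with $\Lambda$ the efficiency loss of $R^\theta$,
$$
\Pi(\theta)=(1-p)\Big[(T-\tau)\pi(\theta)-\Lambda-\frac1\rho\log\frac{1-p}{\tilde q}\Big]+O\Big(p\log\frac1p\Big)
$$
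as $p\to0$ with $M$ fixed. Bound $\Lambda$ by Proposition 3, let $p\to0$, and then let $\tau,\eta\to0$. ∎

## 6 The cost of private information

**Theorem 1.** *Under the assumptions of Section 2, for all $T$, $G$ and $w$,*
$$
\rho C\le\log8+2\log\Big(1+\frac{2\theta_H^2}{\kappa\rho\sigma^2}\Big). \tag{12}
$$
*Furthermore, the supremum of $C$ over all $T$, $G$ and $w$ such that $w(\theta)-\gamma\theta$ is nondecreasing tends to zero as $\gamma\to\infty$.*

The second statement applies when competition guarantees each agent a fixed share $\phi>0$ of her second-best surplus, so that $w=\phi T\pi$. Holding effort fixed shows that $\pi(\theta')-\pi(\theta)\ge(\theta'-\theta)\mu_\theta$ for $\theta'>\theta$. In this case, therefore, the total cost tends to zero as $T\to\infty$.

*Proof.* Take
$$
\xi=\frac14,\qquad n=\log3,\qquad \lambda=\frac{4\theta_H}{\kappa r},\qquad x=\lambda\theta_H,\qquad \varepsilon=\frac{4\theta_H}{3(2+x)^2}.
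$$
We have $\mu_\theta\le\theta_H\beta_\theta/\kappa$ and $c''\ge\kappa$. After multiplication by $2\kappa/\beta_\theta$, condition (8) therefore follows from
$$
2\theta_H+\delta\big(2x+(1+x)^2\big)\le6\theta_H .
$$
This holds for $\delta\le\varepsilon$. Since $(2+x)^2\ge8x$, we also have $n\lambda\varepsilon/\xi\le\frac23\log3<1$. Proposition 3 thus yields (9).

Given $\eta>0$, choose a smooth nondecreasing $\tilde w$ with $w\le\tilde w\le w+\eta$. Put
$$
v(\theta)=e^{-\rho\tilde w(\theta)}\frac{\theta_H-\theta+\varepsilon}{\theta_H-\theta_L+\varepsilon},\qquad q(\theta)=e^{-\rho\tilde w(\theta)}\frac{\varepsilon}{\theta_H-\theta_L+\varepsilon}.
$$
These functions satisfy the hypotheses of Proposition 4. Letting $\eta\to0$ gives
$$
\rho C\le\log\Big(1+\frac{\theta_H-\theta_L}{\varepsilon}\Big)+\log2\le\log\big(1+3(1+x/2)^2\big)+\log 2,
$$
which implies (12).

For the second statement, keep $\xi$ and $\lambda$, and let $n\ge\log3$. Condition (8) does not involve $n$, so (9) holds with $\varepsilon_n=(\varepsilon\log3)/n$ in place of $\varepsilon$. Choose $\tilde w$ as before, now with $\tilde w'\ge\gamma$, and put
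$$
v=e^{-\rho\tilde w},\qquad q=(1-e^{-\rho\gamma\varepsilon_n})\,v .
$$
Condition (10) holds because $\delta\mapsto1-e^{-\rho\gamma\delta}$ is increasing and concave. Hence
$$
\rho C\le-\log\big(1-e^{-\rho\gamma\varepsilon_n}\big)+\frac{2\log2}{e^n-1}.
$$
With $n=\sqrt\gamma$, both terms tend to zero. ∎

For comparison, consider linear menus when $w$ is constant and $G$ is not a point mass. Choose $\theta_1<\theta_2$ such that $[\theta_L,\theta_1]$ and $[\theta_2,\theta_H]$ have positive mass, and let $\underline\beta=\frac12\min_\theta\beta_\theta$. If every type $\theta\le\theta_1$ has slope at most $\underline\beta$, each of them generates an efficiency loss of at least $T\ell_\theta(\underline\beta)$. Otherwise (ICC) gives every type in $[\theta_2,\theta_H]$ a rent of at least $T(\theta_2-\theta_1)\underline\beta\,h'(\theta_L\underline\beta)$. In either case the loss is at least a positive multiple of $T$.

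This argument also applies when only two types exist, and dropping the constraints of the other types cannot raise the cost bounded in (12). Thus, for long horizons, linear menus are not optimal among all path-dependent contracts. Since time can be rescaled to $T=1$, the linearity conclusion of Packham (2018, Proposition 2) does not hold for this class of contracts. Its derivation identifies the slope with $c'(\mu)/\theta$, which excludes the negative slopes used here.

We now determine the cost for small noise. Recall that $h'(\theta)$ is the first-best effort, and define
$$
\omega(\theta)=\frac{c''(h'(\theta))}{2\theta^2h'(\theta)},
$$
$$
\mathcal H(G,w)=\inf\Big\{\int(-\log\nu-\rho w)\,dG:\ \nu>0\text{ Borel},\ \int_t^{\theta_H}\nu(\theta)\,d\theta\le e^{-\rho w(t)}\text{ for all }t\in\Theta\Big\}.
$$
If $G$ has a bounded density, then $\mathcal H$ is finite: small constants $\nu$ are admissible, and $-\log\nu\ge1-\nu$.

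**Theorem 2.** *Fix $\rho,c,\Theta,G$ and $w$ as in Section 2, and let $G$ have a bounded positive density $g$. As $\sigma\to0$ and $\sigma^4T\to\infty$,*
$$
\rho C=\mathcal H(G,w)+\int\log\frac1{(\rho\sigma^2)^2\,\omega(\theta)}\,dG(\theta)+o(1). \tag{13}
$$

Suppose that $G([t,\theta_H])\le e^{-\rho(w(t)-w(\theta_L))}$ for all $t$, as is the case for constant $w$. Then $\nu=e^{-\rho w(\theta_L)}g$ is admissible, and it is optimal by Gibbs' inequality. Hence
$$
\mathcal H(G,w)=-\int g\log g\,d\theta-\rho\int\big(w-w(\theta_L)\big)\,dG .
$$
With a common outside option, $\rho C$ is therefore asymptotically the entropy of the type measured at resolution $r^2\omega(\theta)$. For $c(\mu)=\mu^2/2$, this resolution is $r^2/(2\theta^3)$.

The resolution has a simple interpretation. An imitator can offset the risk adjustment of the drift by exerting about $r/\theta$ units of extra effort, at a net cost of about $c''r^2/(2\theta^2)$ per unit of time. A productivity advantage $\delta$ earns her about $\delta h'(\theta)$ per unit of time. The two amounts are equal at $\delta=r^2\omega(\theta)$.

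*Proof.* Fix $\eta\in(0,1)$. All estimates below are uniform in $\theta$.

*Step 1: upper bound.* Put
$$
\xi=\frac\eta4,\qquad\lambda=\frac{2h'(\theta)}r,\qquad\varepsilon(\theta)=(1-\eta)r^2\omega(\theta),
$$
and fix $n$ with $2\log2/(e^n-1)\le\eta$. By (2), $\beta_\theta\to1$ and $\mu_\theta\to h'(\theta)$ as $r\to0$. For $\delta\le\varepsilon(\theta)$, the left side of (8) is at most $(2-\eta+o(1))h'(\theta)$, while the right side equals $(2-\eta/2+o(1))h'(\theta)$. Moreover, $n\lambda\varepsilon/\xi=O(r)$. By Proposition 3, condition (9) holds for small $r$.

Next, there are $a>0$ and a smooth $\nu\ge a$ such that
$$
v(t):=a+\int_t^{\theta_H}\nu\,d\theta\le e^{-\rho w(t)},\qquad \int(-\log\nu-\rho w)\,dG\le\mathcal H+\eta .
$$
To obtain them, take a nearly optimal function in the definition of $\mathcal H$, multiply it by a factor slightly below one, add a sufficiently small constant $a$, and mollify. The factor creates uniform slack in the constraints. Mollification changes the objective arbitrarily little, because $\log$ is Lipschitz on $[a,\infty)$ and $g$ is bounded.

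For small $r$, the function $q=(1-\eta)\nu\varepsilon$ satisfies $q\le v$ and (10). Proposition 4 gives, for every $T$,
$$
\rho C\le\mathcal H+\int\log\frac1{r^2\omega}\,dG+2\eta-2\log(1-\eta). \tag{14}
$$

*Step 2: an inequality for every feasible menu.* Take any feasible menu. Let $v(\theta)=J_\theta(S^\theta)=e^{-\rho u(\theta)}$, and let $\Lambda(\theta)$ be the efficiency loss of $S^\theta$. By (ICC), $v$ is nonincreasing. Extend it by zero beyond $\theta_H$, and put $\delta(\theta)=(1+\eta)r^2\omega(\theta)$. We claim that
$$
v(\theta)e^{-\rho\Lambda(\theta)}\le(1+\eta)\big[v(\theta)-v(\theta+\delta(\theta))\big]+r^3v(\theta) \tag{15}
$$
once $r$ is small and $r^2T$ is large, with thresholds independent of the menu.

The claim is immediate unless $\theta':=\theta+\delta(\theta)\in\Theta$ and $\rho\Lambda\le3\log(1/r)$, so assume both. Let $\beta$ and $\mu$ represent $S^\theta$ as in Proposition 1. For a small interval $I=[1-d,1+d]$, let type $\theta'$ take the contract $S^\theta$ and exert the effort $\mu'$ defined by
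$$
\theta'\mu'_t=\theta\mu_t+r\beta_t\mathbf 1_{\{\beta_t\in I\}}.
$$
We require $d<1$ and $(1+d)\theta_H<c'(\bar\mu)$. Then $\mu'$ is admissible for small $r$, and $c'(\mu_t)=\theta\beta_t$ whenever $\beta_t\in I$.

If $\beta_t\in I$, then $\theta(\mu'-\mu)=r\beta-\delta\mu'$. By Taylor's formula, uniformly for $\beta\in I$,
$$
m=\beta\delta\mu'-\frac{c''(\mu)+o(1)}2(\mu'-\mu)^2
=r^2\Big[(1+\eta)\,\omega\,\beta h'(\theta\beta)-\frac{c''(h'(\theta\beta))\beta^2}{2\theta^2}+o(1)\Big].
$$
At $\beta=1$ the bracket tends to $\eta\,\omega(\theta)h'(\theta)>0$. We can therefore fix $d$ and $m_0>0$ so that $m\ge m_0r^2$ on $\{\beta\in I\}$ for all small $r$.

If $\beta_t\notin I$, then $m=c(\mu)-c(\mu')\ge0$. The function $\beta\mapsto\theta h'(\theta\beta)-c(h'(\theta\beta))$ is unimodal with strict maximum $h(\theta)$ at $\beta=1$. Outside $I$ it is thus at most $h(\theta)-2\ell_0$, for some constant $\ell_0>0$. Since $\pi(\theta)\ge h(\theta)-r/2$, for small $r$ we have
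$$
\ell_\theta(\beta)\ge\ell_0+\frac r2\beta^2,\qquad\beta\notin I. \tag{16}
$$
For this deviation, the density in (5) is $L=\mathcal E(-\rho\sigma\int\beta\mathbf 1_{\{\beta\notin I\}}dW)$. By (16),
$$
\mathbb E\log L=-\frac{\rho r}2\,\mathbb E\int_0^T\beta_t^2\mathbf 1_{\{\beta_t\notin I\}}\,dt\ge-\rho\Lambda .
$$

Let $F$ be the event that $\beta_t\in I$ for at least half of the time, and put $\alpha=P(F^c)$. By (16) and Markov's inequality, for $r^2T\ge1$,
$$
\alpha\le\frac{2\Lambda}{\ell_0T}=O\big(r^2\log(1/r)\big).
$$
Since $\mathbb EL\le1$, Jensen's inequality on $F^c$ gives $\mathbb E[\mathbf 1_{F^c}\log L]\le\alpha\log(1/\alpha)$, interpreted as zero when $\alpha=0$. Jensen's inequality on $F$ then gives
$$
\mathbb E[L\mathbf 1_F]\ge(1-\alpha)\exp\Big(-\frac{\rho\Lambda+\alpha\log(1/\alpha)}{1-\alpha}\Big)=(1-o(1))\,e^{-\rho\Lambda},
$$
where we used $\alpha\Lambda\to0$. Finally, by (ICC) and (5),
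$$
v(\theta')\le v(\theta)\,\mathbb E\Big[Le^{-\rho\int_0^Tm_tdt}\Big]\le v(\theta)\Big(1-\big(1-e^{-\rho m_0r^2T/2}\big)\mathbb E[L\mathbf 1_F]\Big).
$$
As $r^2T\to\infty$, this proves (15).

*Step 3: lower bound.* Define
$$
\nu(\theta)=\frac{v(\theta)e^{-\rho\Lambda(\theta)}}{r^2\omega(\theta)}.
$$
By (4), the numerator equals $e^{\rho(\Pi(\theta)-T\pi(\theta))}$, so $\nu$ is Borel. Let $V$ be the measure on $(\theta_L,\theta_H]$ with $V((t,\infty))=v(t+)$ for $t\ge\theta_L$. At each continuity point $\theta$ of $v$,
$$
v(\theta)-v(\theta+\delta(\theta))\le V\big((\theta,\theta+\delta(\theta)]\big).
$$
Because $\omega$ is positive and uniformly continuous, for small $r$ and every $y$ we have
$$
\int_\Theta\frac{\mathbf 1_{\{\theta<y\le\theta+\delta(\theta)\}}}{r^2\omega(\theta)}\,d\theta\le1+2\eta .
$$
Divide (15) by $r^2\omega(\theta)$ and integrate over $[t,\theta_H]$. Fubini's theorem, monotonicity of $v$ and (PC) give
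$$
\int_t^{\theta_H}\nu\,d\theta\le\big[(1+\eta)(1+2\eta)+O(r)\big]v(t)\le(1+6\eta)\,e^{-\rho w(t)}
$$
for small $r$. Thus $\nu/(1+6\eta)$ is admissible in the definition of $\mathcal H$, and
$$
\begin{aligned}
\rho\int(T\pi-w-\Pi)\,dG&=\int(-\log\nu-\rho w)\,dG+\int\log\frac1{r^2\omega}\,dG\\
&\ge\mathcal H+\int\log\frac1{r^2\omega}\,dG-\log(1+6\eta).
\end{aligned}
$$
Take the infimum over menus, combine with (14), and let $\eta\to0$. This proves (13). ∎
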